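# Causal Path Computation Beyond Linearity: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when experiments that randomize one variable at a time can discover a nonlinear additive causal model with arbitrary latent confounding. The answer depends on the gain $\rho$, the largest fraction of a change that a variable passes on to its children. If $\rho\le 1/2$, unconditional distributions of single variables determine all direct effects, even under feedback. For $\rho<1/2$ we give an algorithm that learns the effects among $N$ variables to accuracy $\eta$ from about $N^{2\log(1/\eta)/\log((1-\rho)/\rho)}$ samples, and prove this exponent asymptotically optimal. For every $\rho>1/2$, acyclic models can require order $2^N$ samples, and models with feedback can be unidentifiable. If only the outcome is additive, the number of variables that must be randomized together jumps at the same point from one to a constant fraction of $N$. Linear models have no such threshold. In additive models it disappears when each randomization is accompanied by weak soft interventions on the other variables.

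## 1 INTRODUCTION

Suppose we want to know whether salt harms the kidneys directly or only by raising blood pressure. A trial that randomizes salt intake gives its total effect, whatever unmeasured habits may confound the three variables. A second trial that controls blood pressure gives the effect of blood pressure on the kidneys. If all relations are linear, we multiply the effects along the indirect path and subtract the product from the total. What remains is the direct effect, and we never had to control two variables at once.

Eberhardt and Scheines (n.d.) turned this reasoning into an algorithm, causal path computation, and showed:

**Theorem 1.1** (Linear Models; Eberhardt and Scheines). *In an acyclic linear model with latent common causes, the graph over $N$ observed variables can be discovered from $N$ experiments that each randomize one variable.*

Without assumptions on the functional form, one may have to randomize all but one of the variables together (Eberhardt 2013). Eberhardt and Scheines stressed that their algorithm needs no conditioning, and that long paths do it little harm in the search over observed variables. They conjectured that linearity could be weakened to a condition such as additivity.

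Later work has relaxed their assumptions in several directions. Hyttinen et al. (2012) allow feedback but keep linearity. Hyttinen et al. (2011) identify acyclic noisy-OR models by conditioning on intermediate variables. Saengkyongam and Silva (2020) allow nonlinear acyclic mechanisms with jointly Gaussian additive disturbances. Kekić et al. (2025) treat an additive outcome in an acyclic model where each treatment has its own independent confounder. For nonlinear feedback there are methods based on local linearization (Mooij & Heskes 2013) and on independence constraints (Forré & Mooij 2018). Mazaheri et al. (2026) avoid parametric assumptions by using intervention sets that grow with the connectivity of the graph.

These results leave open whether additivity alone makes discovery feasible when confounding is unrestricted. The question matters, since dose-response curves are seldom straight, and damaged kidneys in turn raise blood pressure. We show that the answer is Yes if no variable passes on as much as half of a change in its value, and in the worst case No as soon as variables may pass on more than half.

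## 2 A THRESHOLD IN THE GAIN

Let $X_1,\dots,X_N$ be real observed variables. Let $L$ collect all latent variables and noise terms. Its distribution is arbitrary, and each sampled unit receives an independent copy. A model consists of equations
$$X_j=F_j(X,L),$$
where $F_j$ does not depend on $x_j$ and $E|F_j(0,L)|<\infty$.

The *strength* $a_{ij}$ is the least constant such that changing $x_i$ by $\Delta$ never changes $F_j$ by more than $a_{ij}|\Delta|$. We assume it is finite. The graph has an edge $X_i\to X_j$ just in case $a_{ij}>0$. The *gain* of the model is
$$\max_i\sum_j a_{ij}.$$
We consider models that are acyclic or have gain below 1. Their equations have a unique solution whichever variables are set by intervention, in the second case by contraction in the $\ell_1$ norm.

A variable $X_j$ is *additive* if
$$F_j(x,L)=\sum_{i\ne j}f_{ij}(x_i)+U_j,\qquad f_{ij}(0)=0,$$
where the disturbance $U_j$ is a function of $L$. The $f_{ij}$ are the *direct effects*. A model is additive if all its observed variables are. The disturbances may be dependent in any way.

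The experiment $\mathcal E_i$ sets $X_i$ to a real dose chosen independently of $L$. The *marginals* of an experiment are the distributions of the single variables at each dose.

**Theorem 2.1** (Single Interventions, Identification).

*(a) Among models that are acyclic or have gain at most $1/2$, the marginals of $\mathcal E_1,\dots,\mathcal E_N$ determine the direct effects on every variable known to be additive.*

*(b) For every $\rho>1/2$ there are two additive models with gain at most $\rho$ and different graphs whose joint distributions agree under passive observation and under every intervention on one variable.*

In an additive model, part (a) also locates the confounding. Once the direct effects are known, the disturbances can be computed for each unit. Passive observation then gives their joint distribution, which shows which pairs have dependent disturbances and determines the result of every further experiment.

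Part (a) might suggest that the threshold concerns only feedback. It reappears in acyclic models when we count samples. Allow a procedure to choose, for each unit and in light of all earlier data, at most one variable and any dose for it. The procedure then sees all $N$ variables. It succeeds if, with probability at least $2/3$, it estimates every $f_{ij}$ to within $\eta$ on $[-1,1]$. Let $n(N,\rho,\eta)$ be the least number of units with which some procedure succeeds on all additive models with gain at most $\rho$ and $|U_j|\le1$.

**Theorem 2.2** (Single Interventions, Sample Size).

*(a) Let $0<\rho<1/2$ and put*
$$\ell=\frac{\log(1/\eta)}{\log\big((1-\rho)/\rho\big)}.$$
*There is a constant $c$, depending only on $\rho$, such that for each sufficiently small $\eta$ and all sufficiently large $N$,*
$$N^{2\ell-c\log\ell}\le n(N,\rho,\eta)\le N^{2\ell+4}.$$

*(b) If $1/2<\rho<1$, $\eta<(2\rho-1)/32$ and $N\ge5$, then $n(N,\rho,\eta)\ge 2^N/23$.*

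*Both lower bounds hold for acyclic models in which all equations but one are linear and known.*

Thus the sample size is polynomial in $N$ below the threshold, with an exponent that diverges as $\rho$ approaches $1/2$. In a linear model, by contrast, the matrix of total effects has an inverse of $\ell_1$ operator norm at most $(1+\rho)/(1-\rho)$, and nothing happens at $1/2$.

The positive results require only that the outcome of interest be additive. Under that assumption, could one get past the threshold by randomizing a few more variables? The answer is No.

**Theorem 2.3** (Multiple Interventions). *Let $1/2<\rho<1$, $\theta=2-1/\rho$ and $N\ge3$. Consider models of gain at most $\rho$ in which a given variable $Y$ is additive.*

*(a) If $k>\theta(N-2)+1$, the marginals of experiments on at most $k$ variables determine the direct effects on $Y$.*

*(b) If $1\le k\le\theta(N-2)/4$, there is a model in which $Y$ is linear with a nonzero coefficient on every other variable, and which no experiment on at most $k$ variables distinguishes from a model in which $Y$ has no observed parents. Its passive distribution can be any integrable distribution.*

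*(c) For each fixed $k$ there are acyclic models in which $Y$ is linear with a coefficient bounded away from zero, but detecting that $Y$ has an observed parent takes $e^{\Omega(N)}$ units from experiments on at most $k$ variables with doses in $[-1,1]$. Under passive observation the variables are independent and have bounded densities.*

*The exponential lower bound in (c) also holds for fully additive acyclic models if the bound on the gain is any number greater than 1.*

There is nevertheless a remedy that takes full control of only one variable. Let $\mathcal E_i^\sigma$ set $X_i=t$ and add an independent, recorded shift $Z_j\sim N(0,\sigma^2)$ to each other equation. These shifts are soft interventions, and they break no edges. At dose $t$, let $\mu(t)$ be the mean of the remaining variables $X_{-i}$, and let $C(t)=\sigma^{-2}\operatorname{Cov}(X_{-i},Z)$.

**Theorem 2.4** (One Randomization with Soft Interventions). *In an additive model of gain at most $\rho<1$, for every $0<\sigma\le1$ the matrix $C(t)$ is invertible, and for almost every $t$,*
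$$\big(f'_{ij}(t)\big)_{j\ne i}=C(t)^{-1}\mu'(t).$$
*If $|U_j|\le1$, all direct effects can be learned to accuracy $\eta$ on $[-1,1]$ with sample size and time polynomial in $N$, $1/\eta$, $1/\sigma$ and $1/(1-\rho)$.*

All proofs are in the Appendix. We first explain where the number $1/2$ comes from and then give the algorithms.

## 2.1 EXAMPLE

Consider a chain $X_1\to X_2\to X_3$ in which each variable also has a direct effect $f_i$ on an additive outcome $Y$. Any pair may be confounded. Let $\tau_i$ be the dose-response curve of $Y$ in $\mathcal E_i$. For a function $g$, let $K_{ik}g$ be the dose-response curve of $g(X_k)$ in $\mathcal E_i$. Measure all curves from dose zero. Subtracting indirect effects, starting at the end of the chain, gives
$$f_3=\tau_3,\qquad f_2=\tau_2-K_{23}\tau_3,\qquad f_1=\tau_1-K_{12}\tau_2-K_{13}\tau_3+K_{12}K_{23}\tau_3 .$$

In a linear model the last two terms cancel, as both describe the path through $X_2$ and $X_3$. In a nonlinear model they need not. The first follows one unit along the whole path. The second switches to a new unit at $X_2$, which destroys any confounding of $X_2$ and $X_3$ and so changes the distribution of $X_3$.

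A path with $m$ edges can be cut into consecutive pieces in $2^{m-1}$ ways, and each way contributes a term. The paths of length $m$ from a variable have total strength at most $\rho^m$. So the computation converges when $2\rho<1$.

The lower bounds show that no other method escapes this count. For the simplest case, take a system with feedback:
$$X_1=\frac{X_2+X_3}{3},\qquad X_2=\frac{X_1+X_3}{3},\qquad X_3=\frac{X_1+X_2}{3},$$
$$Y=h(X_1)+h(X_2)+h(X_3)+U_Y,\qquad h(t)=\gamma\, t\sin(\pi\log_2|t|).$$
For small $\gamma$ the gain is close to $2/3$. Setting any $X_i$ to $t$ moves the other two to $t/2$. Since $h(t)+2h(t/2)=0$, the outcome does not respond at any dose. Yet all three variables are its direct causes.

## 3 ALGORITHMS

Fix an additive variable $Y$. Let $I$ index the other observed variables, and write $f=(f_i)_{i\in I}$ for their direct effects on $Y$. Let $E_{i,t}$ denote expectation in $\mathcal E_i$ at dose $t$.

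**Definition 3.1** (Total Effect). *The total effect of $X_i$ on $Y$ is $\tau_i(t)=E_{i,t}Y-E_{i,0}Y$.*

**Definition 3.2** (Path Operator). *For a family $g=(g_k)_{k\in I}$ of Lipschitz functions vanishing at zero, let*
$$(Kg)_i(t)=\sum_{k\in I\setminus\{i\}}\big(E_{i,t}\,g_k(X_k)-E_{i,0}\,g_k(X_k)\big).$$

Both objects depend only on marginals. The mean of $U_Y$ does not depend on the dose, so taking expectations in the equation for $Y$ gives
$$\tau=f+Kf. \tag{1}$$

This is an instrumental variable equation of the kind studied by Newey and Powell (2003). Solving it backwards in an acyclic model resembles the recursion for structural nested mean models (Robins 1994). Its formal solution, $\tau-K\tau+K^2\tau-\cdots$, is a nonlinear form of the series used in network deconvolution (Feizi et al. 2013).

Our first algorithm samples this series by the method of von Neumann and Ulam (Forsythe & Leibler 1950). It takes a value observed in one unit and imposes it as a dose on the next.

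**Algorithm 3.3** (Path Computation: Single Interventions). *Let $N\ge3$. Given $i\in I$, a dose $t$ and a depth $r$, generate a random number $R_r(i,t)$ as follows.*

1. If $r=0$, return 0.
2. Draw a fair sign $s$. Take a new unit, and set $X_i=t$ if $s=+1$ and $X_i=0$ otherwise.
3. Choose $k$ uniformly from $I\setminus\{i\}$. Record the values $y$ of $Y$ and $x$ of $X_k$.
4. Generate $R_{r-1}(k,x)$ using new units.
5. Return $2s\,\big(y-(N-2)R_{r-1}(k,x)\big)$.

*Estimate $f_i(t)$ by averaging independent runs.*

The algorithm needs no causal order, fits no regression and does not condition on any variable. With $r=\lceil\ell\rceil$ it attains the upper bound of Theorem 2.2.

The second algorithm uses the fact that, in an additive model, changing the dose of $X_i$ acts exactly like shifting the equations of its children. It finds the shifts that would reproduce the observed change in the means.

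**Algorithm 3.4** (Path Computation: Soft Interventions). *Fix a grid of doses in $[-1,1]$ that contains 0 and has spacing $\delta$. For each $i$:*

1. Estimate $\mu(t)$ and $C(t)$ from $\mathcal E_i^\sigma$ at each grid point.
2. For adjacent grid points compute $\hat C(t)^{-1}\big(\hat\mu(t+\delta)-\hat\mu(t)\big)$.
3. Use these vectors as the increments of $(f_{ij})_{j\ne i}$, starting from $f_{ij}(0)=0$.

For noise-free systems, inverting a response matrix is the method of Kholodenko et al. (2002). Inverting an average response over unobserved types is familiar from demand estimation (Berry et al. 2013). Here the randomization makes $f'_{ij}(X_i)$ the same for every unit, so the linear calculation survives averaging over the latent variables.

## 4 DISCUSSION

The gain depends on the units of measurement, but identification does not. If the matrix $(a_{ij})$ has spectral radius below $1/2$, some rescaling brings the gain below $1/2$, and (1) has a unique solution. The counterexamples have spectral radius arbitrarily close to $1/2$, so the threshold is the same in this unit-free form. Moreover, the norm of $K$ is a function of the marginals. In the large sample limit one can therefore check from the data whether $K$ is a contraction.

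One might suspect that the failure comes from rough functions. Yet no finite number of derivatives removes it. Given $\beta>1$, put $q=2^{-1/\beta}$, replace the coefficient $1/3$ in our example by $q/(1+q)$, and take $h(t)=\gamma|t|^\beta\sin(\pi\log|t|/\log q)$ on $[-1,1]$. A dose $t$ in this interval moves the other two variables to $qt$, and $h(t)+2h(qt)=0$. For small $\gamma$ the gain is still below 1.

Our lower bounds concern the worst case and rely on cancellation between paths. In a linear model such cancellation cannot hide all the causes of a variable at once, while in an additive model it can.

The constructions for Theorems 2.1(b) and 2.2 have noise only in the outcome. Those for Theorem 2.3(b) and (c) allow continuous noise in every variable, but the causes of $Y$ interact with one another. We have not determined the sample size for fully additive models whose noise densities or second derivatives obey fixed bounds. The threshold may be higher in those smaller classes.

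## 5 CONCLUSION

Additivity can replace linearity in causal path computation, within a sharp limit. Below gain $1/2$, single randomizations and unconditional averages recover all direct effects under arbitrary confounding and feedback, and a simple algorithm attains the asymptotically best exponent in the sample size. Above gain $1/2$, single randomizations can require exponentially many samples in acyclic models and can fail altogether under feedback. Weak soft interventions on the remaining variables restore efficient discovery for every gain below 1.

## APPENDIX: PROOFS

Write $\kappa=\rho/(1-\rho)$. For a family $g$ of functions, let $\|g\|$ be the largest of their Lipschitz constants.

### A.1 Two lemmas

The first lemma is a comparison argument in the style of Dobrushin (1970).

**Lemma A.1** (Propagation). *Let the gain be at most $\rho<1$, and put $b_{il}=a_{il}+a_{iY}a_{Yl}$ for $i,l\in I$. Then*
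$$\sum_{l\in I}b_{il}\le\rho-(1-\rho)a_{iY}.$$
*Fix a unit and set the variables in $S\subseteq I$ to given doses. If the dose of $i\in S$ changes by $\Delta$, the total absolute change in the variables of $I\setminus S$ is at most*
$$\frac{|\Delta|}{1-\rho}\sum_{l\in I\setminus S}b_{il}.$$

*Proof.* The first claim follows from $\sum_{l\in I}a_{il}\le\rho-a_{iY}$ and $\sum_{l\in I} a_{Yl}\le\rho$. Let $d_l$ be the absolute change in variable $l$. We have $d_Y\le\sum_{k\in I}a_{kY}d_k$, and hence $d_l\le\sum_{k\in I}b_{kl}d_k$ for $l\in I\setminus S$. The sum $D$ of these $d_l$ therefore satisfies $D\le|\Delta|\sum_{l\in I\setminus S}b_{il}+\rho D$. ∎

Taking $S=\{i\}$ and averaging over units gives
$$\operatorname{Lip}\big((Kg)_i\big)\le(\kappa-a_{iY})\,\|g\|. \tag{2}$$

**Lemma A.2** (Testing). *Suppose two models differ only in the equation of a childless variable $Y$. Let $U_Y$ be independent of all other latent variables, with density $\cos^2(\pi u/2)$ on $[-1,1]$. Suppose $Y=U_Y$ in the first model, while in the second $Y-U_Y$ does not depend on $U_Y$ and is at most $\delta$ in absolute value in every permitted experiment that leaves $Y$ free. Any adaptive procedure that names the true model with probability at least $2/3$ needs at least $1/(23\delta^2)$ units.*

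*Proof.* We may assume $\delta<1/2$ and reveal the other latent variables to the procedure. The square root $p$ of the density satisfies $\int (p')^2=\pi^2/4$. So $\|p(\cdot-\Delta)-p\|_2^2\le\pi^2\Delta^2/4$, and the two distributions of a unit have Hellinger affinity at least $1-\pi^2\delta^2/8$, whatever the earlier data.

Integrating out the units from last to first, the affinity $A$ of the records of $n$ units is at least $(1-\pi^2\delta^2/8)^n$. Thus $A^2\ge1-n\pi^2\delta^2/4$. The total variation distance is at most $\sqrt{1-A^2}$ and must be at least $1/3$. Hence $n\ge4/(9\pi^2\delta^2)>1/(23\delta^2)$. ∎

### A.2 Proof of Theorem 2.1

(a) Two models with the same marginals have the same $\tau$ and $K$. By (1), the difference $h$ of their direct effects on $Y$ satisfies $h=-Kh$.

If either model is acyclic, $(Kg)_i$ involves only descendants of $X_i$ in that model. Then $K^N=0$, so $h=0$.

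Otherwise both gains are at most $1/2$. Suppose $h\ne0$, and choose $i$ with $\operatorname{Lip}(h_i)=\|h\|$. At least one of the models has $a_{iY}>0$. In that model, (2) with $\kappa=1$ gives $\|h\|\le(1-a_{iY})\|h\|$, a contradiction.

(b) We may assume $\rho<1$. Choose $M\ge2$ with $M/(2M-1)<\rho$. Take $M+1$ variables, each equal to the sum of the others divided by $2M-1$. Under passive observation all are zero. Setting one to $t$ makes the others equal $t/M$. Let
$$h(t)=\gamma\, t\sin(\pi\log_M|t|),\qquad h(0)=0.$$
Then $\operatorname{Lip}(h)\le5\gamma$ and $h(t)+Mh(t/M)=0$. The equations $Y=\sum_i h(X_i)+U_Y$ and $Y=U_Y$ therefore give the same data. For small $\gamma>0$, both models have gain at most $\rho$. ∎

### A.3 Proof of Theorem 2.2

**Upper bound.** Let $\varphi_r$ be the family of functions $t\mapsto E R_r(i,t)$. By construction $\varphi_0=0$ and $\varphi_r=\tau-K\varphi_{r-1}$. With (1), this gives $f-\varphi_r=(-K)^rf$. Take $r=\lceil\ell\rceil$, so that $\kappa^r\le\eta$. By (2), the bias on $[-1,1]$ is at most $\rho\kappa^r\le\eta/2$.

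At dose $t$, the sum $T$ of the absolute values of the free variables satisfies $T\le N+\rho|t|+\rho T$. Hence $T\le2N+|t|$. Every value met in a run started in $[-1,1]$ is therefore at most $3Nr$ in absolute value, and
$$|R_r|\le 6Nr\sum_{m<r}(2N)^m\le6r(2N)^r.$$

Use a grid of spacing at most $\eta/2$, so that interpolation costs at most $\eta/4$. There are $O(N^2/\eta)$ combinations of cause, outcome and grid point. By Hoeffding's inequality, $O\big(r^2(2N)^{2r}\eta^{-2}\log(N/\eta)\big)$ runs for each make all sampling errors at most $\eta/4$ with probability at least $2/3$. Each run uses $r$ units. For fixed $\rho$ and $\eta$ the total is $O(N^{2r+2}\log N)$, which is at most $N^{2\ell+4}$ for large $N$.

**A construction for both lower bounds.** Fix $0<\lambda\le1/2$ with $\gamma=\rho-\lambda>0$, and integers $M\ge2$ and $1\le J\le r$. Arrange variables $X^m_j$ in layers $m=0,\dots,r$ of $M$ variables each:
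$$X^0_j=0,\qquad X^{m+1}_j=\frac{\lambda}{M}\sum_i X^m_i,\qquad Y=U_Y+\sum_{m,j}h_m(X^m_j).$$
Take $U_Y$ as in Lemma A.2, and add isolated variables to reach a total of $N$.

Let $h_r$ be continuous with $h_r(0)=0$. Give it slope $(-1)^j\gamma$ on the interval $(\lambda^rM^{-j-1},\lambda^rM^{-j})$ for $J\le j\le r$, and slope zero elsewhere. Then
$$|h_r|\le\delta:=\gamma\lambda^rM^{-J}.$$
Starting from $S_r=h_r$, define for $m=r-1,\dots,0$
$$h_m(t)=-M\,S_{m+1}(\lambda t/M),\qquad S_m(t)=h_m(t)+S_{m+1}(\lambda t).$$
Thus $S_m(t)=\sum_{q=0}^{r-m}h_{m+q}(\lambda^qt)$. Away from finitely many points,
$$S_m'(t)=\lambda\big(S_{m+1}'(\lambda t)-S_{m+1}'(\lambda t/M)\big). \tag{3}$$
Since $2\lambda\le1$, all $S_m$ and $h_m$ have Lipschitz constant at most $\gamma$. So the gain is at most $\lambda+\gamma=\rho$.

Set one variable in layer $m$ to any dose $t$. The other variables in layers up to $m$ stay at zero, and those in layer $m+q$ equal $\lambda^qt/M$ for $q\ge1$. If $m<r$, then
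$$Y-U_Y=h_m(t)+M\,S_{m+1}(\lambda t/M)=0.$$
If $m=r$, then $|Y-U_Y|\le\delta$. So Lemma A.2 applies.

It remains to show that the direct effect $h_0$ is large. Iterating (3) gives
$$h_0'(t)=\lambda^r\sum_{j=1}^r(-1)^j\binom{r-1}{j-1}h_r'(\lambda^rM^{-j}t).$$
For $1/M<t<1$, the terms with $j<J$ vanish and the others are all positive. Integrating over $(1/2,1)$ shows that
$$\max_{[0,1]}|h_0|\ \ge\ B:=\frac{\gamma}{4}\,\lambda^r\sum_{j=J}^r\binom{r-1}{j-1}.$$
If $B>2\eta$, a successful procedure distinguishes this model from the one with $Y=U_Y$. It therefore needs at least $1/(23\delta^2)$ units.

**Part (b).** Take $\lambda=1/2$, $M=2$, $J=1$ and $r+1=\lfloor(N-1)/2\rfloor$. Then $B=\gamma/8=(2\rho-1)/16>2\eta$. Since $\gamma<1/2$, we have $\delta\le2^{-r-2}$, and so $\delta^{-2}\ge2^N$.

**Lower bound in (a).** Given $J$, take $\gamma=\rho/(2J)$. Consider independent trials with success probability $1-\lambda\ge1/2$. The time of the $J$th success has mean at most $2J$, so it is at most $4J$ with probability at least $1/2$. Hence some $r$ with $J\le r\le4J$ satisfies
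$$\binom{r-1}{J-1}(1-\lambda)^J\lambda^{r-J}\ge\frac1{8J}.$$
Both $\lambda/\rho$ and $(1-\rho)/(1-\lambda)$ are at least $1-1/(2J)$. Therefore $(\lambda/(1-\lambda))^J\ge\kappa^J/4$, and for this $r$,
$$B\ge\frac{\rho\,\kappa^J}{256J^2}.$$
Recall that $\eta=\kappa^\ell$. Take $J=\lfloor\ell-c'\log\ell\rfloor$, with $c'$ sufficiently large in terms of $\rho$. For small $\eta$ we then have $J\ge1$ and $B>2\eta$. With $M=\lfloor(N-1)/(4J+1)\rfloor$ we obtain $n\ge M^{2J}/23\ge N^{2J-1}$ for large $N$. ∎

### A.4 Proof of Theorem 2.3

(a) We may assume $k\le N-1$. Let $h$ be the difference of the direct effects in two models with the same marginals. Then $\sum_{l\in I}Eh_l(X_l)$ has the same value in all permitted experiments that leave $Y$ free. Choose $i$ with $\operatorname{Lip}(h_i)=\|h\|$. Let $S$ consist of $i$ and the $k-1$ other indices with the largest $b_{il}$ in the first model. Varying only the dose of $i$, Lemma A.1 gives
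$$\|h\|\le\kappa\Big(1-\frac{k-1}{N-2}\Big)\|h\|.$$
The factor on the right is less than $\kappa(1-\theta)=1$. Hence $h=0$.

The remaining constructions use redundancy to correct interventions, in the spirit of von Neumann (1956). For a vector $z$, let $\operatorname{mid}(z)$ be the sum of its entries after the $k$ largest and $k$ smallest are removed. This function is continuous and piecewise linear, with slope 0 or 1 in each coordinate. Write $D_j=X_j-U_j$, where the $U_j$ are latent.

(b) Put $m=N-2-2k$. For $j\in I$, use the equation
$$D_j=\frac{2\operatorname{mid}(D_{I\setminus\{j\}})-\sum_{l\in I\setminus\{j\}}D_l}{2m+1}.$$
Each edge has strength $1/(2m+1)$. The bound on $k$ gives $2m\ge(N-2)/\rho$, so these equations have gain less than $\rho$. Let $Y=U_Y+\gamma\sum_jD_j$, with $\gamma>0$ small enough to keep the gain at most $\rho$. This equation is linear in the observed variables.

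Fix the values of a set $S\subseteq I$ with $|S|\le k$. Give every free $D_j$ the common value $v$ that makes $\sum_{l\in I}D_l=0$. For free $j$, at most $k$ entries of $D_{I\setminus\{j\}}$ differ from $v$. The right side of its equation is therefore $(2mv+v)/(2m+1)=v$. So this is the unique solution, and $Y=U_Y$ for every unit.

Under passive observation $D=0$. The observed distribution is then that of the $U_j$ and $U_Y$, which we may choose freely.

(c) Choose $M>2k$ and $0<\nu<1$ such that
$$\rho_0:=\frac1\nu\Big(\frac{M}{M-2k}-\frac12\Big)<\rho,$$
and put $\gamma=\rho-\rho_0$. Use layers $0,\dots,r-1$ of $M$ variables, with $r=\lfloor(N-1)/M\rfloor$, and leave any remaining variables isolated. Let the $U_j$ be independent and uniform on $[-1,1]$, and take $U_Y$ as in Lemma A.2. The equations are $D^m_j=v_m$, where
$$v_0=0,\qquad v_{m+1}=\frac1\nu\Big(\frac{\operatorname{mid}(D^m)}{M-2k}-\frac{\sum_jD^m_j}{2M}\Big),$$
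and $Y=U_Y+\gamma\sum_{m,j}\nu^mD^m_j$. The gain is at most $\rho$, and each variable in layer 0 has coefficient $\gamma$ in the equation for $Y$.

Under at most $k$ interventions, $\operatorname{mid}(D^m)=(M-2k)v_m$. Thus $\sum_jD^m_j=2M(v_m-\nu v_{m+1})$, and the sum defining $Y$ telescopes:
$$Y-U_Y=-2\gamma M\nu^rv_r.$$
We have $M|v_{m+1}|\le\rho_0\|D^m\|_1$. So $1+\|D^m\|_1$ cannot increase at a layer without an intervention. At each of the at most $k$ other layers it grows by at most a constant factor. Hence $v_r$ is bounded independently of $N$, and Lemma A.2 applies with $\delta=O(\nu^r)$.

Finally, suppose a gain $\rho_1>1$ is allowed. Sorting can be done with the operations $(x+y\pm|x-y|)/2$. So $v_{m+1}$ can be computed by a fixed acyclic network of additive equations whose input variables are $X^m_j-U^m_j$. Give each original variable in layer $m+1$ its own observed copy of this network.

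Replace each edge function $g$, except on edges into $Y$, by an edge $\rho_1^{-q}g$ followed by a chain of $q$ linear edges of slope $\rho_1$. For a large constant $q$, the resulting additive model has gain at most $\rho_1$, and its size has grown by a constant factor. An intervention on an added variable alters the equation of only one original variable, by at most a constant times one plus the $\ell_1$ norm of $D$ in the preceding layer. The argument above therefore applies unchanged. ∎

### A.5 Proof of Theorem 2.4

Fix $i$, let all indices range over the other variables, and write $f(t)=(f_{ij}(t))_{j\ne i}$. For a given unit, let $x(z)$ be the solution when $X_i=0$ and the vector $z$ is added to the other equations. Then
$$\|x(z)-x(z')\|_1\le\frac{\|z-z'\|_1}{1-\rho}. \tag{4}$$
By additivity, the solution in $\mathcal E_i^\sigma$ at dose $t$ is $x(f(t)+Z)$. Put $m(z)=E\,x(z+Z)$. Differentiating the Gaussian density, as in Stein (1981), gives the Jacobian
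$$m'(z)=\sigma^{-2}E\big[x(z+Z)Z^{\top}\big]. \tag{5}$$
Thus $\mu(t)=m(f(t))$ and $C(t)=m'(f(t))$. The chain rule gives $\mu'(t)=C(t)f'(t)$ wherever $f$ is differentiable.

**Invertibility.** Solve $w_j=1+\sum_ka_{kj}w_k$. The solution satisfies $w_j\ge1$ and $\sum_jw_j\le N/(1-\rho)$. Use the inner product $\langle u,v\rangle_w=\sum_ju_jv_j/w_j$. By Cauchy–Schwarz,
$$\sum_j\frac1{w_j}\Big(\sum_ka_{kj}|u_k|\Big)^2\le\sum_j\sum_k a_{kj}\frac{u_k^2}{w_k}\le\rho\|u\|_w^2 .$$
Let $u=x(z)-x(z')$ and $v=z-z'$. The equations give $|u_j-v_j|\le\sum_ka_{kj}|u_k|$. Hence $\|u-v\|_w\le\|u\|_w$, that is, $\langle u,v\rangle_w\ge\frac12\|v\|_w^2$.

This inequality is linear in $u$, so it survives averaging over units and shifts. Passing to derivatives gives $\|C(t)v\|_w\ge\frac12\|v\|_w$. Since $\|v\|_w\le\|v\|_1\le(\sum_jw_j)^{1/2}\|v\|_w$, we obtain
$$\|C(t)^{-1}\|_{1\to1}\le\Lambda:=2\sqrt{N/(1-\rho)}.$$

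**Sample size.** Let $v=f(t+\delta)-f(t)$, so that $\|v\|_1\le\delta\le1$. By (4) and (5),
$$\|(m'(z)-m'(z'))v\|_1\le\frac{\|z-z'\|_1\|v\|_2}{\sigma(1-\rho)}.$$
Consequently $\|\mu(t+\delta)-\mu(t)-C(t)v\|_1\le\delta^2/(\sigma(1-\rho))$.

Suppose all estimates of $\mu$ and $C$ have error at most $\varepsilon\le1/(2\Lambda)$, in the $\ell_1$ norm and its operator norm. Then $\|\hat C^{-1}\|_{1\to1}\le2\Lambda$. Summing at most $1/\delta$ increments and interpolating, Algorithm 3.4 has error at most
$$2\Lambda\Big(\frac{\delta}{\sigma(1-\rho)}+\frac{3\varepsilon}{\delta}\Big)+\delta .$$
Inverse polynomial choices of $\delta$ and then $\varepsilon$ make this at most $\eta$.

When $|U_j|\le1$ and $|t|\le1$, we have $\|X_{-i}\|_1\le(N+\|Z\|_1)/(1-\rho)$. The entries of $X_{-i}$ and $\sigma^{-2}X_{-i}Z^\top$ therefore have polynomially bounded variance. By Chebyshev's inequality and a union bound, polynomially many units give all the required sample means with probability at least $2/3$. ∎
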